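# The Price Of Sparsity In Margin-constrained Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Hastie and Church (2006) proposed two improvements to random projections: a maximum likelihood estimator (MLE) that uses the marginal norms, and a matrix of density $1/\sqrt D$ for data in $\mathbb R^D$ with bounded moments. Their guarantees are asymptotic. We prove finite-sample tail bounds with the constant of the normal MLE, and we determine how much sparsity this accuracy permits.

For data of kurtosis at most $M>3$, with $\lambda$ nonzero entries per projection, the number of projections needed to estimate a squared distance with relative error $\epsilon$ and failure probability $\delta$ is
$$\big(4+2(M-3)/\lambda+o(1)\big)\,\epsilon^{-2}\log(1/\delta).$$
The lower bound holds for all matrices and all estimators. For arbitrary data, $O(\log(D/\delta))$ nonzero entries per coordinate come within any fixed factor $1+\eta$ of normal accuracy. When $D$ is large, every linear sketch of optimal size needs $\Omega(\log(1/\delta))$ such entries. If the largest entries of each vector are stored with its norm, $O(1)$ entries per coordinate suffice for inner products, at all small $\epsilon$ and every $\delta$.

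**Keywords:** Random Projections, Sparse Matrices, Robust Estimation, Minimax Lower Bounds

## 1. Introduction

Random projections replace high-dimensional data by short sketches, from which distances and inner products are estimated. Let the rows $u_1,\dots,u_n$ of $\mathbf A\in\mathbb R^{n\times D}$ be the data. One draws $\mathbf R\in\mathbb R^{D\times k}$ and keeps
$$\mathbf B=\frac1{\sqrt k}\mathbf A\mathbf R, \tag{1}$$
with rows $v_1,\dots,v_n$. A normal matrix makes this cost $O(nDk)$ operations. The cost falls by a factor $s\ge1$ if the entries of $\mathbf R$ are i.i.d. with
$$\Pr(r_{ji}=\sqrt s)=\Pr(r_{ji}=-\sqrt s)=\frac1{2s},\qquad \Pr(r_{ji}=0)=1-\frac1s. \tag{2}$$

Achlioptas (2003) proved that $s=3$ retains the usual normal tail bound on all data. Li, Hastie and Church (2006), cited below as LHC, recommended $s=\sqrt D$ for data with bounded third or fourth moments, and $s\le3$ for severely heavy-tailed data. They also used the margins $\|u_i\|^2$ to reduce the variance.

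### 1.1 Our Improvements

On *accuracy*, we give estimators that satisfy a finite-sample version of the tail bound which LHC derived by assuming normality of their MLE. The constant is optimal among linear sketches.

On *efficiency*, we show that the same matrix (2) attains this accuracy with $s$ proportional to $D$ under any moment of order above two. With no moment assumption, $s$ can be of order $k/\log(D/\delta)$. For inner products it can be of order $k$ if the largest entries are stored. We prove matching lower bounds for linear sketches, and under a fourth moment they match in the leading constant.

Our estimators are nonlinear functions of the sketches, as is the MLE. They do not define a Euclidean embedding.

### 1.2 Related Techniques

The upper bounds combine known tools:

- the mean estimator of Catoni (2012);
- the median of means (Alon et al., 1999);
- point queries (Charikar et al., 2004);
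- separate treatment of large entries (Ganguly et al., 2004);
- margins as control variates, whose relation to the MLE is studied by Kang et al. (2026).

Our lower bound for arbitrary data adapts the Gaussian channel method of Price and Woodruff (2011). The use of rare large coordinates follows lower bounds for mean estimation, such as those of Devroye et al. (2016).

### 1.3 Paper Organization

Section 2 reviews earlier results and Section 3 compares ours with them. Section 4 gives the estimators, Section 5 the exact trade-off under a fourth moment, and Section 6 the other lower bounds. The proofs follow the references.

## 2. Some Known Results On Random Projections

Consider two nonzero rows $u_1,u_2$. Write
$$m_i=\|u_i\|^2,\quad d=\|u_1-u_2\|^2,\quad x=\frac{u_1}{\|u_1\|},\quad y=\frac{u_2}{\|u_2\|},\quad \rho=\langle x,y\rangle.$$
With known margins, estimating $\langle u_1,u_2\rangle$ is the same as estimating $\rho$. Throughout,
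$$L=\log\frac6\delta,\qquad \tau=\sqrt{\frac Lk},\qquad V(\rho)=\frac{(1-\rho^2)^2}{1+\rho^2},\qquad M_p(w)=D^{p/2-1}\frac{\|w\|_p^p}{\|w\|^p}.$$
We call $M_4(w)$ the kurtosis of $w$, so normal data have kurtosis about $3$. The letters $c,C$ denote positive absolute constants.

### 2.1 Normal Random Projections

The estimator $\|v_1-v_2\|^2$ has variance $2d^2/k$. It reaches relative error $\epsilon$ with probability $1-\delta$ at $k=(4+o(1))L/\epsilon^2$. Burr et al. (2018) showed that no matrix improves this constant for this estimator in high dimension.

LHC showed that the MLE of $\rho$ has asymptotic variance $V(\rho)/k$. Their normal approximation suggests $k\approx2V(\rho)L/\epsilon^2$ for additive error $\epsilon$.

### 2.2 Sparse Matrices With Independent Entries

LHC bound the distance of a projected coordinate from normality by $0.8\sqrt{s/D}\,M_3(u_1)$. The usual estimator does need an assumption on the data: on a coordinate vector its variance is $(s-1)/k$. Tail bounds for spread-out vectors appear in Matoušek (2008), Fandina et al. (2023), and Garivier and Pilliat (2024).

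The closest earlier use of a robust estimator with (2) is by Wang et al. (2007). They take a median of means under a bound on $\|u\|_\infty/\|u\|$, which loses a constant factor in $k$.

### 2.3 Other Sparse Sketches

Kane and Nelson (2014) use $O(L/\epsilon)$ nonzero entries per coordinate. Skórski (2024) obtains the optimal constant in $k$ when that number is much larger than $L/\epsilon$.

The median of $O(L)$ Count-Sketches (Charikar et al., 2004; Thorup and Zhang, 2012) uses $O(L)$ entries per coordinate and loses a constant factor in $k$. Hashing and sampling sketches with constant work per entry have good variances (Li and Li, 2023; Daliri et al., 2024). The standard way to give them high confidence on arbitrary data is to repeat them $O(L)$ times.

The sparsity lower bound of Nelson and Nguyen (2013) concerns the usual Euclidean estimator. Larsen et al. (2015) treat general nonadaptive streaming algorithms, but their bounds fall short of $L$ by unbounded factors.

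## 3. Summary Of Our Contributions

The table counts nonzero entries of $\mathbf R$. In the last three rows the accuracy is that of normal projections up to a fixed tolerance $\eta$. The hidden constants may depend on $\eta$, $p$ and the moment bound.

| Data | Sufficient | Necessary for linear sketches |
|---|---|---|
| Kurtosis at most $M$, distances | $\lambda$ per projection at $k\sim(4+2(M-3)/\lambda)L/\epsilon^2$ | The same, with the same constant |
| Bounded $M_p$, $2<p\le4$ | $O(L\epsilon^{-p/(p-2)})$ in total | $\Omega(L\epsilon^{-p/(p-2)})$ in total |
| Arbitrary | $O(L+\log D)$ per coordinate | $\Omega(L)$ per coordinate |
| Arbitrary, large entries stored, inner products | $O(1)$ per coordinate | Not a linear sketch |

The lower bounds require $D$ to be large, as specified in Theorems 4 and 5.

## 4. Very Sparse Random Projections Using Margins

### 4.1 A Corrected Statistic

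Put $w_\pm=(x\pm y)/\sqrt2$. These vectors are orthogonal, and $\|w_\pm\|^2=1\pm\rho$. The *target vectors* are $w_+,w_-$ when we estimate $\rho$, and $u_1-u_2$ when we estimate $d$. For each column $r$ of $\mathbf R$ and each target $w$, the sketches and margins determine $\langle r,w\rangle$.

For a symmetric matrix $T$, expansion under (2) gives
$$\operatorname{Var}(r^{\mathrm T}Tr)=2\sum_{i\ne j}T_{ij}^2+(s-1)\sum_jT_{jj}^2. \tag{3}$$
Thus sparsity affects only the diagonal. Given a guess $\hat w$, we cancel most of the diagonal by using
$$Z=\langle r,w\rangle^2-\sum_j(r_j^2-1)\hat w_j^2. \tag{4}$$
This has mean $\|w\|^2$ for any guess independent of $r$.

Fix a small $\eta>0$. We consider three settings.

**(a) Arbitrary data.** Assume $s(L+\log D)\le\eta^2k$.

**(b) Bounded moments.** Assume that for some $p\in(2,4]$, each nonzero target satisfies
$$M_p(w)\,(s/D)^{p/2-1}\le\eta\,\tau^{2-p/2}. \tag{5}$$

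**(c) Arbitrary data with large entries stored.** Assume $s\le\eta^3k$. Each vector $u$ also stores its entries with $u_j^2>\|u\|^2/(\eta k)$, of which there are at most $\eta k$. Here we estimate only $\rho$.

Set $\phi=0$ in (a) and (b), and $\phi=\eta$ in (c). For each target put $\nu=\|w\|^2+\phi$.

### 4.2 The Estimators

Divide the columns of $\mathbf R$ into two pilot sets of size $k_0=\lfloor\eta k\rfloor$ and a main set of size $k_1=k-2k_0$. When a set is split into equal groups, leftover columns are ignored.

**Step 1: the guess.** In setting (a), split the first pilot set into $g=4\lceil8(L+\log 3D)\rceil$ equal groups. For each coordinate $j$ and each group, average $\langle r,w\rangle/r_j$ over the columns with $r_j\neq0$, using $0$ if there are none. Discard the $g/4$ smallest and $g/4$ largest averages. Let $\hat w_j$ be the point nearest to zero in the interval spanned by the rest.

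In setting (b), take $\hat w=0$.

In setting (c), put $\hat x_j=\operatorname{sign}(x_j)\big(|x_j|-(\eta k)^{-1/2}\big)_+$, define $\hat y$ likewise, and take $\hat w_\pm=(\hat x\pm\hat y)/\sqrt2$.

**Lemma 1** *There is an absolute constant $C_0$ such that the following holds for all sufficiently small $\eta$. In each setting and for each target $w$, with probability at least $1-e^{-L}$ there is a set $J$ of coordinates on which $\hat w$ vanishes and for which*
$$|J|\le\eta s\tau^2,\qquad \sum_{j\in J}w_j^2\le\eta\tau\nu,\qquad s\sum_{j\notin J}(w_j^2-\hat w_j^2)^2\le C_0\eta\nu^2. \tag{6}$$

**Step 2: the scale.** Split the second pilot set into $\lceil8L\rceil$ equal groups. For each target, let $\tilde\nu$ be $\phi$ plus the median of the group means of $Z$.

**Step 3: the estimate.** Let $C_1$ be the absolute constant fixed in Appendix B. To estimate $d$, take
$$U=Z,\qquad \sigma^2=(2+C_1\eta)\tilde\nu^2.$$
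To estimate $\rho$, take
$$\alpha=\frac{\tilde\nu_-^2}{\tilde\nu_+^2+\tilde\nu_-^2},\qquad U=\alpha(Z_+-1)+(1-\alpha)(1-Z_-),\qquad \sigma^2=(2+C_1\eta)\frac{\tilde\nu_+^2\tilde\nu_-^2}{\tilde\nu_+^2+\tilde\nu_-^2}.$$
The main set gives values $U_1,\dots,U_{k_1}$. Let $\psi$ be the odd function equal to $-\log(1-z+z^2/2)$ on $[0,1]$ and to $\log2$ on $[1,\infty)$. With $\tau_1=\sqrt{L/k_1}$, the estimate $\hat d$ or $\hat\rho$ is any root $\mu$ of
$$\sum_{l=1}^{k_1}\psi\!\left(\frac{\sqrt2\,\tau_1}{\sigma}(U_l-\mu)\right)=0. \tag{7}$$
The left side is monotone in $\mu$. If $\sigma=0$, return $U_1$. If $\alpha$ is undefined, return $0$.

The next lemma is Catoni's bound, with an allowance for rare contamination.

**Lemma 2** *Let $(U_l,U_l^\circ)$ be i.i.d. pairs with $\Pr(U_l\ne U_l^\circ)\le\zeta\tau_1^2$ and $\operatorname{Var}(U_l^\circ)\le\sigma^2$, where $\sigma>0$ and $\zeta+\tau_1^2\le1/6$. With probability at least $1-2e^{-L}$, every root of (7) satisfies*
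$$|\mu-\mathrm EU_1^\circ|\le\big(\sqrt2+3\zeta+3\tau_1^2\big)\sigma\tau_1.$$

### 4.3 Tail Bounds

**Theorem 3** *There are absolute constants $\eta_0,C$ with the following property. Let $0<\eta\le\eta_0$, $0<\delta<1$ and $\tau\le\eta^2$, and draw $\mathbf R$ from (2). In settings (a) and (b), each of the bounds*
$$|\hat d-d|\le(1+C\eta)\,d\sqrt{\frac{4L}{k}},\qquad |\hat\rho-\rho|\le(1+C\eta)\sqrt{\frac{2V(\rho)L}{k}} \tag{8}$$
*holds with probability at least $1-\delta$. In setting (c), with probability at least $1-\delta$,*
$$|\hat\rho-\rho|\le\big(\sqrt{2V(\rho)}+C\eta\big)\sqrt{\frac Lk}. \tag{9}$$

**Remark** Take $\delta=n^{-2-\gamma}$ with $n$ large. Then (8) estimates all squared distances to relative error $\epsilon$, with probability $1-n^{-\gamma}$, at
$$k=(1+O(\eta))(8+4\gamma)\epsilon^{-2}\log n.$$
This is the leading constant of Achlioptas's bound. For $D\le n^{O(1)}$, setting (a) raises the permitted $s$ from $3$ to order $\eta^2/\epsilon^2$ on all data.

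**Remark** In setting (c), the sketch has at most $(1+2\eta)k+1$ numbers, counting indices. With $s=\eta^3k$ and $\mathbf R$ stored by rows, it takes $O(k)$ operations plus an expected $O(\eta^{-3})$ per nonzero data entry. The work per entry depends on neither $\epsilon$ nor $\delta$.

**Remark** In settings (b) and (c), the cost of estimation does not grow with $D$. In setting (a), Step 1 visits every coordinate for each pair. That setting saves storage and projection time, but its queries are slow.

### 4.4 Heavy-tailed Data

For $p=4$, condition (5) reads $s\le\eta D/M_4$, whatever the confidence level. For $p=3$, the assumption behind the normal approximation of LHC, it reads $s\le\eta^2\tau D/M_3^2$.

For Pareto data of index $\alpha_0>2$, one may take any $p\in(2,4]$ below $\alpha_0$. At fixed accuracy $s$ can then be proportional to $D$, whereas LHC suggest $s=D^{1-2/\alpha_0}$ for $2<\alpha_0<3$. Settings (a) and (c) cover $\alpha_0\le2$, which LHC did not analyze.

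## 5. The Exact Trade-off Under A Fourth Moment

A *linear scheme* consists of a random real $D\times k$ matrix $\mathbf R$, independent of the data, and an estimator. The estimator may be randomized. It sees $\mathbf R$, $\mathbf R^{\mathrm T}u_1$, $\mathbf R^{\mathrm T}u_2$ and the exact margins $m_1,m_2$. There is no restriction on the distribution of $\mathbf R$ or on running time.

**Theorem 4** *Fix $M>3$ and an integer $\lambda\ge1$. Let $k^*$ be the least $k$ for which, in every dimension $D$, some linear scheme with at most $\lambda k$ nonzero entries satisfies*
$$\Pr(|\hat d-d|>\epsilon d)\le\delta\qquad\text{whenever }M_4(u_1-u_2)\le M.$$
*Then, as $\epsilon,\delta\to0$,*
$$k^*=\left(4+\frac{2(M-3)}{\lambda}+o(1)\right)\frac{\log(1/\delta)}{\epsilon^2}. \tag{10}$$

**Remark** The optimum is attained by adding $\lambda$ randomly chosen coordinates, with random signs, in each projection. For example, if $M=13$, then $\lambda=100$ costs $5\%$ more projections than a normal matrix, however large $D$ is. No scheme with that budget has a smaller asymptotic loss.

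## 6. Lower Bounds For General Random Projections

Call a linear scheme *accurate* on a class of pairs of unit vectors if $\Pr(|\hat\rho-\rho|>\epsilon)\le\delta$ for every pair in the class. Let $N$ be the expected number of nonzero entries of $\mathbf R$.

**Theorem 5**

*(i) Fix $\rho_0\in(-1,1)$. Suppose that for arbitrarily large $D$ some linear scheme with $k$ projections is accurate on the pairs with $|\rho-\rho_0|\le2\epsilon$ and $M_4(x\pm y)\le4$. Then, as $\epsilon,\delta\to0$,*
$$k\ge(2-o(1))V(\rho_0)L/\epsilon^2.$$

*(ii) Let $\epsilon,\delta\le c$, $k\ge\epsilon^{-2}$ and $D\ge Ck^2/\delta$. A linear scheme that is accurate on all pairs has*
$$\frac ND\ge\frac{cL}{\log(2+k\epsilon^2/L)}. \tag{11}$$

*(iii) Let $2<p\le4$ and $\epsilon,\delta\le c$. Let $D\ge L(2\epsilon)^{-p/(p-2)}$ be a multiple of four. A linear scheme that is accurate on the pairs with $M_p(x),M_p(y),M_p(x\pm y)\le24$ has*
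$$N\ge cL(2\epsilon)^{-p/(p-2)}.$$

Part (i) is a standard testing argument and shows that the constant for $\hat\rho$ in (8) is optimal. Part (iii) shows that the largest $s$ allowed by (5) has the right order.

Part (ii) gives $N/D=\Omega(L)$ whenever $k=O(L/\epsilon^2)$. This matches setting (a) when $\log D=O(L)$. It also shows that norms alone cannot replace the stored entries in setting (c). The bound applies to distances too, because relative error $\epsilon/2$ in $\|x-y\|^2$ gives error at most $\epsilon$ in $\rho$.

**Remark** The median of $t$ Count-Sketches of width $k/t$ fails with probability at most $(Ct/(k\epsilon^2))^{t/2}$. Hence (11) has the right order for all $k\ge CL/\epsilon^2$ for which its right side is at least a constant.

## 7. Conclusion

With a suitable estimator, very sparse projections attain the accuracy of the normal MLE at high confidence, including on heavy-tailed data. Formula (10) gives the exact loss from sparsity under a fourth moment. Under weaker moments, and on arbitrary data, we have found the order of the necessary number of nonzero entries. The leading constants in those two cases remain open.

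## Appendix A. Proofs Of Lemmas 1 And 2

**Proof of Lemma 1.** If $w=0$, then $\hat w=0$ and $J=\emptyset$ works. In settings (a) and (c) we take $J=\emptyset$ and use the following observation. If $|\hat w_j|\le|w_j|$ and $|\hat w_j-w_j|\le b$ for all $j$, then
$$s\sum_j(w_j^2-\hat w_j^2)^2\le4sb^2\|w\|^2. \tag{12}$$

*Setting (a).* The group size is $n_0=\lfloor k_0/g\rfloor\ge cs/\eta$. Fix $j$ and a group, and let $K$ count its columns with $r_j\ne0$. By Chebyshev's inequality,
$$\Pr\big(K<n_0/(2s)\big)\le4s/n_0\le1/16.$$
Given row $j$ of $\mathbf R$ with $K>0$, the group average is symmetric about $w_j$ and has variance at most $\|w\|^2/(sK)$. Put $b^2=32\|w\|^2/n_0$. The average therefore lies within $b$ of $w_j$ with probability at least $7/8$. It is at most $|w_j|$ with probability at least $1/2$, and at least $-|w_j|$ with probability at least $1/2$. The last two statements also hold when $K=0$.

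By Hoeffding's inequality, the following hold outside an event of probability $3e^{-g/32}$:

- fewer than $g/4$ averages are farther than $b$ from $w_j$;
- more than $g/4$ averages are at most $|w_j|$;
- more than $g/4$ averages are at least $-|w_j|$.

The retained interval then lies within $b$ of $w_j$ and meets $[-|w_j|,|w_j|]$. Hence $|\hat w_j-w_j|\le b$ and $|\hat w_j|\le|w_j|$. A union bound over $j$ costs $3De^{-g/32}\le e^{-L}$. The right side of (12) is $128s\|w\|^4/n_0\le C_0\eta\nu^2$.

*Setting (b).* Scale $w$ to unit norm and let $J=\{j:w_j^2>1/(s\tau)\}$. Then
$$|J|\le\|w\|_p^p(s\tau)^{p/2},\qquad \sum_{j\in J}w_j^2\le\|w\|_p^p(s\tau)^{p/2-1},\qquad s\sum_{j\notin J}w_j^4\le s\|w\|_p^p(s\tau)^{p/2-2}.$$
By (5), these are at most $\eta s\tau^2$, $\eta\tau$ and $\eta$, respectively.

*Setting (c).* Soft thresholding is odd and $1$-Lipschitz, so $|\hat w_j|\le|w_j|$. Also $|\hat w_j-w_j|^2\le2/(\eta k)$. The right side of (12) is at most
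$$8\eta^2\|w\|^2\le2\eta(\|w\|^2+\eta)^2=2\eta\nu^2.\qquad\blacksquare$$

**Proof of Lemma 2.** For every real $z$,
$$e^{\psi(z)}\le\min\{2,\;1+z+z^2/2\}.$$
On $[0,1]$ this follows from $(1-z+z^2/2)(1+z+z^2/2)\ge1$, and on the other intervals it is immediate.

Put $b=\sqrt2+3\zeta+3\tau_1^2\le2$ and $\mu'=\mathrm EU_1^\circ+b\sigma\tau_1$. Separating the event $U_1\ne U_1^\circ$ gives
$$\mathrm E\exp\psi\!\left(\frac{\sqrt2\tau_1}{\sigma}(U_1-\mu')\right)\le1-\sqrt2b\tau_1^2+\tau_1^2(1+b^2\tau_1^2)+2\zeta\tau_1^2\le1-\tau_1^2.$$
By Markov's inequality, the sum in (7) is nonnegative at $\mu'$ with probability at most $e^{-k_1\tau_1^2}=e^{-L}$. Otherwise all roots are below $\mu'$. The lower bound is symmetric. $\blacksquare$

## Appendix B. Proof Of Theorem 3

Condition on a first pilot set for which (6) holds for each target. Let $w^\circ$ be $w$ with its coordinates in $J$ set to zero. Let $Z^\circ$ be (4) with $w^\circ$ in place of $w$. For a fresh column,
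$$\Pr(Z\ne Z^\circ)\le|J|/s\le\eta\tau^2,\qquad \big|\mathrm EZ^\circ-\|w\|^2\big|\le\eta\tau\nu. \tag{13}$$

*The variance.* Since $w_+\perp w_-$, the Cauchy-Schwarz inequality and (6) give
$$|\langle w_+^\circ,w_-^\circ\rangle|\le2\sqrt{\eta\tau\nu_+\nu_-}.$$
For real $c_\pm$ put $S=c_+^2\nu_+^2+c_-^2\nu_-^2$. Apply (3) to
$$T=\sum_\pm c_\pm\big(w_\pm^\circ w_\pm^{\circ\mathrm T}-\operatorname{diag}(\hat w_{\pm,j}^2)\big).$$
The off-diagonal contribution is at most
$$2S+4|c_+c_-|\langle w_+^\circ,w_-^\circ\rangle^2\le(2+8\eta)S.$$
The diagonal contribution is at most $2C_0\eta S$. With $C_2=8+2C_0$,
$$\operatorname{Var}(c_+Z_+^\circ+c_-Z_-^\circ)\le(2+C_2\eta)S. \tag{14}$$
For a single target, the same calculation gives $\operatorname{Var}(Z^\circ)\le(2+C_2\eta)\nu^2\le3\nu^2$.

*The scale.* A group in Step 2 has between $c\eta/\tau^2$ and $\eta/(8\tau^2)$ columns. By (13), it contains a column with $Z\ne Z^\circ$ with probability at most $1/8$. By Chebyshev's inequality, with probability at least $3/4$ its mean differs from $\|w\|^2$ by at most
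$$(C\tau\eta^{-1/2}+\eta\tau)\nu\le\eta\nu.$$
Here we used $\tau\le\eta^2$ and took $\eta_0$ small. Hoeffding's inequality gives
$$|\tilde\nu-\nu|\le\eta\nu \tag{15}$$
with failure probability at most $e^{-L}$ per target. Condition also on a second pilot set satisfying (15).

*The estimate.* If $\nu=0$ for a target, then that target is zero, $\sigma=0$, and $U$ equals the true value. Assume otherwise. Fix $C_1$ so that $(2+C_1\eta)(1-\eta)^2\ge2+C_2\eta$ for all $\eta\le\eta_0$.

Define $U^\circ$ by replacing each $Z$ in $U$ by $Z^\circ$. By (14) and (15), $\operatorname{Var}(U^\circ)\le\sigma^2$. By (13) and Cauchy-Schwarz, $\mathrm EU^\circ$ is within $\eta\tau\sigma$ of the true value. Lemma 2 applies with $\zeta=2\eta$, and $\tau\le\tau_1\le(1+2\eta)\tau$. The error is therefore at most
$$(1+C\eta)\sqrt2\,\sigma\tau.$$
The three steps together fail with probability at most $6e^{-L}=\delta$.

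For distances, $\sigma\le(1+C\eta)\sqrt2\,d$, which proves the first bound in (8).

For inner products, let $H(a,b)=ab/\sqrt{a^2+b^2}$. This function is homogeneous of degree one, and it is increasing and $1$-Lipschitz in each nonnegative argument. Also $2H(1+\rho,1-\rho)^2=V(\rho)$. Hence
$$\sigma\le(1+C\eta)\sqrt2\,H(1+\rho+\phi,\,1-\rho+\phi)\le(1+C\eta)\big(\sqrt{V(\rho)}+2\sqrt2\,\phi\big).$$
Taking $\phi=0$ completes (8). Taking $\phi=\eta$ and using $V\le1$ proves (9). $\blacksquare$

## Appendix C. Proof Of Theorem 4

We use a standard change of measure.

**Lemma 6** *Let $P_{-1},P_0,P_1$ be equivalent probability measures. Suppose that under $P_0$, each $\log(dP_0/dP_{\pm1})$ has mean at most $K$ and variance at most $AK$, where $A$ is fixed. If a randomized test between $P_{-1}$ and $P_1$ has both error probabilities at most $2\delta$, then $K\ge(1-o(1))L$ as $\delta\to0$.*

**Proof.** One of the two answers has $P_0$-probability at least $1/2$. It is wrong under some $P_t$ with $t=\pm1$. By Chebyshev's inequality, with $P_0$-probability at least $1/4$ this answer is given and $\log(dP_0/dP_t)\le K+2\sqrt{AK}$. Thus $2\delta\ge\frac14\exp(-K-2\sqrt{AK})$. $\blacksquare$

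Put $v=2+(M-3)/\lambda$ and $w=u_1-u_2$.

**Upper bound.** Let the columns of $\mathbf R$ be independent copies of
$$r=\sqrt{D/\lambda}\,\sum_{i=1}^\lambda \xi_ie_{I_i},$$
where the signs $\xi_i$ and indices $I_i$ are independent and uniform. Then $Z=\langle r,w\rangle^2$ has mean $d$ and variance
$$\left(2+\frac{M_4(w)-3}{\lambda}\right)d^2\le vd^2.$$
Run Steps 2 and 3 with $\phi=0$, $U=Z$ and $\sigma=\sqrt v\,|\tilde\nu|/(1-\eta)$. For fixed $\eta$ and $M$, the argument for (15) applies once $\tau$ is small. Lemma 2 with $\zeta=0$ then bounds the error by $(1+C\eta)\sqrt{2v}\,\tau d$, with probability at least $1-\delta$. Since $\eta$ is arbitrary, $k^*\le(2v+o(1))L/\epsilon^2$.

**Lower bound.** Fix $0<\kappa<M-3$ and a large $b$, and put $\pi=\kappa/b^4$. For small $\theta>0$ and $t\in\{-1,0,1\}$, let $\pi_t=\pi(1+tb^2\theta/\lambda)$. Under hypothesis $t$, the coordinates of $w$ are i.i.d. Each is $\pm b$, with a random sign, with probability $\pi_t$. Otherwise it is $N(0,1+2t\theta)$.

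The second moment of a coordinate is
$$\mu_t=\mu_0+t\theta v_b+O_b(\theta^2),\qquad \mu_0=1+\pi(b^2-1),\qquad v_b=2(1-\pi)+\frac{\kappa(1-b^{-2})}{\lambda}.$$
Choose $\theta=(1+1/b)\epsilon\mu_0/v_b$. For small $\epsilon$ we have $(1-\epsilon)\mu_1>(1+\epsilon)\mu_{-1}$. The kurtosis of a coordinate is at most $3+\kappa$ when $t=0$, so it is below $M$ under all three hypotheses. By the law of large numbers, as $D\to\infty$, we have $M_4(w)\le M$ with probability tending to one and $\|w\|^2/D\to\mu_t$ in probability.

We make the margins uninformative as follows. Choose a uniform coordinate $I$, reset $w_I$ to zero, and put
$$u_{1,2}=\pm w/2+\sqrt{\mu_0D-\|w\|^2/4}\;e_I.$$
This is defined with probability tending to one, and both margins equal $\mu_0D$. Row $I$ of $\mathbf R$ is zero with probability at least $1-\lambda k/D$. For large $D$, the scheme thus gives a test between $t=-1$ and $t=1$ that uses only $(\mathbf R,\mathbf R^{\mathrm T}w)$ and has errors at most $2\delta$. In this test $w$ may be taken to be the original i.i.d. vector.

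Given $\mathbf R$, at most $\lambda k$ coordinates affect $\mathbf R^{\mathrm T}w$. Reveal which of them equal $\pm b$, with their signs. The remaining part of $\mathbf R^{\mathrm T}w$ is $\sqrt{1+2t\theta}$ times a centered normal vector with known covariance of rank at most $k$. The observation can therefore be simulated, without knowing $t$, from
$$P_t=\operatorname{Bernoulli}(\pi_t)^{\otimes\lambda k}\otimes N(0,1+2t\theta)^{\otimes k}.$$
Taylor expansion shows that, under $P_0$, the log likelihood ratios have variance $O_b(k\theta^2)$ and mean
$$(1+o(1))\frac{k\theta^2}{2}\left(2+\frac{\kappa}{\lambda(1-\pi)}\right).$$
Lemma 6 gives
$$\liminf_{\epsilon,\delta\to0}\frac{k^*\epsilon^2}{L}\ge\frac{2v_b^2}{(1+1/b)^2\mu_0^2\,\big(2+\kappa/(\lambda(1-\pi))\big)}.$$
Let $b\to\infty$ and then $\kappa\uparrow M-3$. The right side tends to $2v$. $\blacksquare$

## Appendix D. Proof Of Theorem 5

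### D.1 Part (i)

For $t\in\{-1,0,1\}$, draw a uniformly random pair of unit vectors with inner product $\rho_t=\rho_0+t(\epsilon+\epsilon^2)$. As $D\to\infty$, the pair belongs to the class with probability tending to one.

Given $\mathbf R$, choose an orthonormal basis whose first $k$ vectors span a space containing the columns of $\mathbf R$. The observation is determined by the first $k$ coordinates of $x$ and $y$ in this basis. Their law does not depend on $\mathbf R$.

For fixed $k$, a $k\times2$ block of a uniform $D\times D$ orthogonal matrix, multiplied by $\sqrt D$, converges in total variation to a matrix of independent standard normals (Diaconis et al., 1992). Let $P_t$ be the law of $k$ independent normal pairs with unit variances and correlation $\rho_t$. For large $D$, the scheme gives a test between $P_{-1}$ and $P_1$ with errors at most $2\delta$.

The Fisher information of one pair is $1/V(\rho_0)$ (LHC, equation (65)). The log likelihood ratios therefore have mean $(1+o(1))k\epsilon^2/(2V(\rho_0))$ and variance $O_{\rho_0}(k\epsilon^2)$. Lemma 6 completes the proof. $\blacksquare$

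### D.2 Part (ii)

We show that an accurate scheme locates a hidden sparse vector, and that a sparse matrix carries too little information to do so. Write $t=N/D$.

*The hidden vector.* Let $q=\lfloor1/(100\epsilon^2)\rfloor$ and $B=\lfloor D/q\rfloor$, so $qB\ge D/2$. Fix $q$ disjoint blocks of $B$ coordinates. Let $z$ have one entry $\pm q^{-1/2}$ in each block, with independent uniform positions and signs. Put
$$x=\frac{z+\xi}{\|z+\xi\|},\qquad \xi\sim N(0,I_D/D).$$
Since $D\ge C\epsilon^{-4}$, with probability at least $0.99$ we have $1\le\|z+\xi\|\le2$ and $\|\xi\|_\infty\le\epsilon$. Then $|x_j|>4\epsilon$ on the support of $z$, and $|x_j|\le\epsilon$ elsewhere.

Run the estimator on every pair $(x,e_j)$, and let $\Lambda$ be the set of $j$ for which $|\hat\rho|>2\epsilon$. The expected number of inaccurate answers is at most $\delta D$ overall and at most $\delta q$ on the support. Also $q\le\delta D$. By Markov's inequality, the event
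$$\mathcal E=\big\{|\Lambda|\le21\delta D,\ \ |\Lambda\cap\operatorname{supp}z|\ge q/2\big\}$$
has probability at least $0.93$ when $\delta$ is small.

*Removing the normalization.* Let $P$ be the orthogonal projection onto the column space of $\mathbf R$. Put $Y=\sqrt D\,P(z+\xi)$ and $\theta=\sqrt D\,Pz$. Given $\mathbf R$ and $z$, the vector $Y$ is $N(\theta,I)$ on that space. The random signs give
$$\mathrm E\|Pz\|^2\le\frac{k}{qB}\le\frac{2k}{D},\qquad \mathrm E\|Y\|^2\le3k. \tag{16}$$

The sketch of $x$ is determined by $\mathbf R$, $Y$ and $\|(I-P)(z+\xi)\|$. Given $\mathbf R$ and $z$, this last number is independent of $Y$. It has the law of $\|\beta e+(I-P)\xi\|$, where $e$ is any unit vector in $\ker P$ and $\beta=\|(I-P)z\|$.

Replacing $\beta$ by $1$ changes this law by at most $\sqrt D(1-\beta)\le\sqrt D\|Pz\|^2$ in total variation. By (16), the average change is at most $2k/\sqrt D\le0.01$. We may therefore generate $\Lambda$ from $(\mathbf R,Y)$ and independent randomness, with $\Pr(\mathcal E)\ge0.92$.

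*Using sparsity.* Put $\ell=\min\{k,\lfloor40qt\rfloor\}$. The rows of $\mathbf R$ indexed by the support of $z$ have at most $N/B\le2qt$ nonzero entries in expectation. So, with probability at least $0.95$, the vector $\mathbf R^{\mathrm T}z$ has at most $\ell$ nonzero entries.

We have $Pz=(\mathbf R^{\mathrm T})^+\mathbf R^{\mathrm T}z$, where $^+$ denotes the pseudoinverse. On the event just described, $\theta$ therefore lies in one of $\binom k\ell$ subspaces of dimension at most $\ell$, all determined by $\mathbf R$. By (16), we also have $\|Y\|^2\le60k$ with probability at least $0.95$.

Given $\mathbf R$, let $Q$ be the uniform mixture of the laws $N(0,I+(k/\ell)\Pi)$ on the column space, where $\Pi$ runs over the projections onto these subspaces. On the two events above, the density ratio satisfies
$$\frac{dN(\theta,I)}{dQ}(Y)\le\binom k\ell\left(1+\frac k\ell\right)^{\ell/2}\exp\!\left(\frac{\|Y\|^2}{2(1+k/\ell)}\right)\le\exp\!\left(32\,\ell\log\frac{ek}{\ell}\right). \tag{17}$$
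If $\ell=0$, take $Q=N(0,I)$ and read the bound as $1$.

*Comparing with an independent observation.* Suppose $Y$ is drawn from $Q$. Then $\Lambda$ is independent of $z$. Given $\Lambda$ with $|\Lambda|\le21\delta D$, the count $|\Lambda\cap\operatorname{supp}z|$ is a sum of $q$ independent indicators with total mean at most $42\delta q$. The Chernoff bound gives $\Pr_Q(\mathcal E)\le(84e\delta)^{q/2}$.

Under the true law, $\mathcal E$ and (17) hold together with probability at least $0.8$. Hence
$$0.8\le\exp\!\left(32\,\ell\log\frac{ek}{\ell}\right)(84e\delta)^{q/2}.$$
For small $\delta$, this forces $\ell\ge1$ and $\ell\log(ek/\ell)\ge h$, where $h=cqL$.

Since $\log(ey)\le2\sqrt y$ for $y\ge1$, we obtain $k/\ell\le4(k/h)^2$. Consequently
$$40qt\ge\ell\ge\frac{h}{\log(4ek^2/h^2)}.$$
As $q$ is of order $\epsilon^{-2}$, this proves (11). $\blacksquare$

### D.3 Part (iii)

Put $\beta=2\epsilon$, $p^*=p/(p-2)$ and $j=\lceil D\beta^{p^*}\rceil$. The assumptions give $j\le2D\beta^{p^*}\le D/4$. If $N>D/8$, the claim already holds, so assume $N\le D/8$.

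Let $f_1,f_2$ be the normalized indicators of the first and second quarters of the coordinates. Let $f$ be the normalized indicator of a uniform $j$-subset of the remaining half. Define
$$x=\sqrt{1-\beta}\,f_1+\sqrt\beta\,f,\qquad y_\pm=\sqrt{1-\beta}\,f_2\pm\sqrt\beta\,f.$$
Since $\beta^{p/2}j^{1-p/2}\le D^{1-p/2}$, the vectors $x,y_\pm$ have $M_p\le5$. The sum and difference of $x$ with either $y_\pm$ have $M_p\le24$. Both pairs thus belong to the class, and their inner products are $\pm2\epsilon$.

If all rows of $\mathbf R$ on the support of $f$ vanish, the two pairs give the same observation. Let $N_{\mathbf R}$ be the number of nonzero entries of $\mathbf R$. By Jensen's inequality, this event has probability at least
$$\mathrm E\,(1-4N_{\mathbf R}/D)_+^j\ge(1-4N/D)^j\ge\exp(-16N\beta^{p^*}).$$
No answer is within $\epsilon$ of both inner products. Hence $2\delta\ge\exp(-16N\beta^{p^*})$, which gives $N\ge cL\beta^{-p^*}$. $\blacksquare$
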